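\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\allowdisplaybreaks

\title{A Short Proof of Event-Triggered Regulation for Linearized Mixed-Autonomy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near a congested equilibrium, traffic made of human-driven and autonomous vehicles obeys a linear $4\times4$ hyperbolic system. Zhang and Yu proposed an event-triggered backstepping controller for this system and stated that it gives exponential convergence without Zeno behavior. This paper gives a shorter proof. If the events accumulated, the sampled control values would converge, whereas the trigger keeps consecutive values apart. This replaces the derivative estimate and the Riccati comparison of the original proof. It applies to all positive design parameters and all initial data with one-sided limits, and assumes no regularity of the solution. Their decay estimate then follows under their parameter conditions. It yields convergence when the decay rate is positive, which their proof needs but their statement omits. A uniform dwell time is also proved, when the outlet does not reflect or the reflected trace obeys a derivative bound. An explicit example shows that neither the rate condition nor the trace condition can simply be deleted.
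\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{top-and-go} waves on a congested freeway can be damped from a single on-ramp, but a ramp signal cannot be adjusted continuously. Event-triggered control (ETC) holds the signal until a monitored error becomes too large. The analysis of such a controller has two tasks: to exclude Zeno behavior, that is, infinitely many updates in finite time, and to show that the state converges. For hyperbolic systems the first task usually takes most of the work.

\subsection{Mixed-autonomy traffic modeling and control}
The Aw--Rascle--Zhang model \cite{AR,Zh} describes traffic by its density and speed, and was stabilized by backstepping in \cite{YK}. With two vehicle classes, its linearization in congestion has three downstream waves and one upstream wave \cite{BYK}. It thus belongs to the class for which Di Meglio, Vazquez and Krstic constructed backstepping controllers \cite{DVK}. Zhang and Yu \cite{ZYc,ZY} took the classes to be human-driven and autonomous vehicles and sampled the controller by a dynamic trigger. Their main result is exponential convergence of the resulting loop \cite[Theorem~3]{ZY}, which rests on their exclusion of Zeno behavior \cite[Theorem~2]{ZY}.

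\subsection{Event-triggered control}
Dynamic triggers are due to Girard \cite{Gi} and were combined with hyperbolic backstepping by Espitia et al.\ \cite{E18}. The proof in \cite{ZY} follows that route. It bounds the derivative of the actuation error, differentiates a quotient of the error and the threshold, and compares the result with a Riccati equation. The sampled law contains a boundary trace, so this requires the trace to be continuous and a spatial derivative at the outlet to be bounded. Both properties are assumed there, although every update sends a jump along the road. The recent design of Somathilake and Diagne \cite{SD} samples no trace, restricts the boundary reflections and enforces a waiting time, so it concerns a different loop.

Excluding Zeno behavior by a positive threshold, without estimating the inter-event times, is also a known idea. It appears for conservation laws with piecewise continuous solutions in \cite{E16}. The closest general result is that of Baloul et al.\ \cite[Theorem~1.4]{BB}, for bounded control and feedback operators. Neither operator is bounded here.

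\subsection{Contribution}
We keep the controller and the trigger of \cite{ZY} and bring the positive-threshold argument to them. The step that makes this possible is Lemma~\ref{lem:short}: over a short time $t$, the input changes the sampled signal by only $O(t)$ times its own size. For initial data with one-sided limits, Zeno behavior is then excluded in one paragraph (Theorem~\ref{thm:zeno}). No derivative of a trace, no quotient and no lower bound on a design parameter is involved. The convergence theorem (Theorem~\ref{thm:main}) follows by the Lyapunov computation of \cite{Gi,E18,ZY}, which we reproduce and do not claim as new. Lemmas~\ref{lem:wp}--\ref{lem:sign} and these two theorems make up the whole proof, including well-posedness.

Our statements differ from the printed ones of \cite{ZY} in two respects. First, the decay estimate gives convergence only if its rate $\mu(1-\sigma)-\gamma$ is positive, and we say so. Second, we assert a uniform dwell time only under a bound on the reflected trace, which is automatic if there is no reflection and which the proof in \cite{ZY} also uses. That result (Theorem~\ref{thm:dwell}) takes one application of the Cauchy--Schwarz inequality and is not needed for convergence. Proposition~\ref{prop:ex} shows that both statements are false if these conditions are omitted.

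Section~\ref{sec2} presents the model and Section~\ref{sec3} the controller. Section~\ref{sec4} analyzes the event-triggered loop, Section~\ref{sec5} contains the example, and Section~\ref{sec6} concludes.

\section{Linearized Mixed-Autonomy Traffic Model}\label{sec2}
In Riemann coordinates, the linearized model of \cite{ZY} is
\begin{align}
w_t+\Lambda w_x&=\Sigma(x)w,\qquad 0<x<L,\label{pde}\\
w^+(0,t)&=Qw^-(0,t),\label{bc0}\\
w^-(L,t)&=Rw^+(L,t)+u(t),\label{bcL}
\end{align}
with $w(\cdot,0)=w_0$. Here $w^+=(w_1,w_2,w_3)^{\mathsf T}$, $w^-=w_4$, $Q=(q_i)$ is a column, $R=(r_i)$ is a row, and
\[
\Lambda=\begin{pmatrix}\Lambda^+&0\\0&-\Lambda^-\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\Sigma^{++}&\Sigma^{+-}\\ \Sigma^{-+}&0\end{pmatrix}.
\]
The speeds in $\Lambda^+=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ and $\Lambda^-=-\lambda_4$ are positive, and $\Sigma$ is $C^1$. The coefficients are otherwise arbitrary. We write $\|\cdot\|$ for the $L^2(0,L)$ norm and $C$ for positive constants that may change from line to line. The shortest crossing time is $\delta=L/\max_i|\lambda_i|$.

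The controller samples a point value of $w$, which has no meaning for general $L^2$ data. We therefore assume throughout that \emph{$w_0$ has finite one-sided limits at every point}; see Remark~\ref{rem:L2} for $L^2$ data. This covers piecewise continuous, $H^1$ and $BV$ data, and no compatibility condition is imposed. After a change on a countable set, $w_0^+$ is left-continuous and $w_0^-$ is right-continuous.

Put $x_1=x_2=x_3=0$ and $x_4=L$. A \emph{solution} is a locally bounded Borel function that satisfies \eqref{bc0}--\eqref{bcL} for all $t\ge0$ and, with $f=\Sigma w$,
\begin{align}
w_i(x,t)={}&w_i\Big(x_i,\,t-\frac{x-x_i}{\lambda_i}\Big)\nonumber\\
&+\frac1{\lambda_i}\int_{x_i}^x f_i\Big(\xi,\,t-\frac{x-\xi}{\lambda_i}\Big)d\xi .\label{char}
\end{align}
For $s<0$ we read $f(\xi,s)=0$ and $w_i(x_i,s)=w_{0,i}(x_i-\lambda_is)$. A function of time is \emph{c\`adl\`ag} if it is right-continuous and has finite left limits. A \emph{step input} is a right-continuous piecewise constant function with finitely many jumps.

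\begin{lem}\label{lem:wp}
For every step input there is a unique solution, and $w(x,\cdot)$ is c\`adl\`ag for every $x$. For $t\le T$,
\begin{equation}
\sup_{[0,L]\times[0,t]}|w|\le C_T\Big(\sup|w_0|+\sup_{[0,t]}|u|\Big).\label{sup}
\end{equation}
\end{lem}
\begin{proof}
First regard $f$ as given. Each crossing takes time at least $\delta$, so finitely many substitutions of \eqref{bc0}--\eqref{char} express $w$ on $[0,T]$ in terms of $w_0$, $u$ and $f$. They give \eqref{sup} with the extra term $C_T\int_0^t\sup_{[0,L]\times[0,s]}|f|\,ds$. Hence the Picard iteration $f=\Sigma w$, started at zero, converges uniformly, and Gronwall's inequality gives uniqueness and \eqref{sup}. By dominated convergence in \eqref{char}, each iterate is c\`adl\`ag in $t$ for every $x$. Uniform limits preserve this property.
\end{proof}

The usual integrations by parts are valid for these solutions. Indeed, let $z$ be locally bounded, and let it be absolutely continuous along almost every line of speed $\lambda$, with locally bounded derivative $g=(\partial_t+\lambda\partial_x)z$. Integrating along these lines and using Fubini's theorem shows that $\int_0^xz\,d\xi$ is locally Lipschitz in $t$, with
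\begin{equation}
\frac{d}{dt}\int_0^x z\,d\xi=\lambda z(0,t)-\lambda z(x,t)+\int_0^x g\,d\xi .\label{bal}
\end{equation}
All differential relations below hold almost everywhere.

\section{Boundary Controller}\label{sec3}
\subsection{Backstepping transformation}
The controller is specified by a row vector $G=(\mathbf K,M)$ on $0\le\xi\le x\le L$ that solves the standard kernel equations \cite{DVK,BYK}
\begin{gather*}
\Lambda^-G_x-G_\xi\Lambda=G\,\Sigma(\xi),\\
\mathbf K(x,x)(\Lambda^++\Lambda^-I_3)=-\Sigma^{-+}(x),\\
\mathbf K(x,0)\Lambda^+Q=\Lambda^-M(x,0).
\end{gather*}
As in \cite{ZY}, this kernel is part of the given design, and we take it to be $C^1$. Define
\[
J(x,t)=\int_0^xG(x,\xi)w(\xi,t)\,d\xi,\qquad \beta=w^--J .
\]
By \eqref{bal} and \eqref{bc0}, $J$ is locally Lipschitz and
\begin{equation}
J_t=-G(x,x)\Lambda w(x,t)+\int_0^x(G_\xi\Lambda+G\Sigma)w\,d\xi .\label{Jt}
\end{equation}
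The kernel equations turn this into $J_t-\Lambda^-J_x=\Sigma^{-+}w^+$. Therefore
\begin{equation}
\beta_t-\Lambda^-\beta_x=0,\qquad w^+(0,t)=Q\beta(0,t).\label{target}
\end{equation}
The Volterra map $w\mapsto\vartheta=(w^+,\beta)$ is boundedly invertible, so $p_1\|w\|^2\le\|\vartheta\|^2\le p_2\|w\|^2$ for some $p_1,p_2>0$. The component $w^+$ is called $\alpha$ in \cite{ZY}.

\subsection{Control law and its short-time response}
The continuous-time law is\footnote{This is the form in \cite[Eq.~(25)]{ZYc}. In \cite{ZY} the integral is written in the target variables.}
\begin{equation}
U(t)=J(L,t)-Rw^+(L,t).\label{law}
\end{equation}
For any input $u$, the actuation error $d=u-U$ equals $\beta(L,\cdot)$. It is useful to view $U$ as an output of the plant, linear in $(w_0,u)$.

\begin{lem}\label{lem:short}
For every step input, $U$ is c\`adl\`ag. There is a constant $C_0$ such that, if $w_0=0$ and $u=0$ on $[0,s)$, then
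\begin{equation}
|U(t)|\le C_0(t-s)\sup_{[s,t]}|u|,\qquad s\le t<s+\delta.\label{short}
\end{equation}
\end{lem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:wp} and the continuity of $J$. For the second, translate time so that $s=0$. By \eqref{sup}, $|w|\le C\sup_{[0,t]}|u|$ up to time $t$. Since $t<\delta$, the downstream characteristics through $(L,t)$ start from the zero initial data. Thus $w^+(L,t)$ is an integral of components of $\Sigma w$ over a time $t$. By \eqref{Jt}, $J(L,t)$ is also an integral over $[0,t]$ of a quantity bounded by $C\sup|w|$.
\end{proof}

Taking $t=s$ shows that $U(s)$ does not depend on the value $u(s)$. Sampling $U$ therefore creates no algebraic loop.

\section{Event-Triggered Controller Analysis}\label{sec4}
Fix positive design parameters $A_1,A_2,A_3,B,\mu,\sigma,\eta,\zeta$ and $\varsigma_1,\dots,\varsigma_4$. Set $b=B\e^{\mu L/\Lambda^-}$ and
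\begin{align*}
V(t)&=\int_0^L\Big(\sum_{i=1}^3\frac{A_i}{\lambda_i}\e^{-\mu x/\lambda_i}w_i^2+\frac{B}{\Lambda^-}\e^{\mu x/\Lambda^-}\beta^2\Big)dx,\\
Z(t)&=\mu\sigma V(t)+\sum_{i=1}^3\varsigma_iw_i^2(L,t)+\varsigma_4\beta^2(0,t).
\end{align*}
Then $p_3\|\vartheta\|^2\le V\le p_4\|\vartheta\|^2$ for some $p_3,p_4>0$.

\subsection{Dynamic triggering condition}
We use the trigger of \cite[Definition~1]{ZY}, whose negative dynamic variable is $m=-h$.\footnote{One formula in that definition lacks the factor $\zeta$ on the left of \eqref{trig}. The rest of the definition and the proofs in \cite{ZY} include it.}

\begin{defi}\label{def}
Let $t_0=0$, and let $h$ solve
\begin{equation}
\dot h=-\eta h-bd^2+Z,\qquad h(0)=h_0>0.\label{h}
\end{equation}
Given $t_k$, hold the input at $u_k=U(t_k)$. The next event $t_{k+1}$ is the infimum of the times $t>t_k$ at which, along this held trajectory,
\begin{equation}
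\zeta b\,\big(U(t)-u_k\big)^2\ge\zeta\mu\sigma V(t)+h(t).\label{trig}
\end{equation}
If there is no such time, then $t_{k+1}=\infty$ and the sequence ends.
\end{defi}

\begin{lem}\label{lem:sign}
The event times are strictly increasing. With $\omega=\eta+1/\zeta$, the function $\e^{\omega t}h(t)$ is nondecreasing, so $h>0$. Whenever $t_{k+1}<\infty$,
\begin{equation}
\zeta b\,(u_{k+1}-u_k)^2\ge h(t_{k+1})\ge h_0\e^{-\omega t_{k+1}}.\label{gap}
\end{equation}
\end{lem}
\begin{proof}
Suppose that $h(t_k)>0$. Since $U$ is right-continuous, $t_{k+1}>t_k$. Between the two events \eqref{trig} fails, so
\begin{equation}
bd^2\le\mu\sigma V+h/\zeta\le Z+h/\zeta .\label{between}
\end{equation}
By \eqref{h}, $\dot h\ge-\omega h$ there, and $h(t_{k+1})>0$. Right-continuity also shows that \eqref{trig} holds at the infimum $t_{k+1}$. Induction on $k$ gives all the claims.
\end{proof}

\subsection{Exclusion of the Zeno phenomenon}
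By \eqref{gap}, consecutive samples stay apart on bounded time intervals. Lemma~\ref{lem:short} makes this incompatible with an accumulation of events.

\begin{thm}\label{thm:zeno}
Let $w_0$ have one-sided limits. For all positive design parameters and $h_0>0$, every bounded time interval contains finitely many events. Hence the closed loop has a unique solution for all $t\ge0$.
\end{thm}
\begin{proof}
Suppose that $t_k\uparrow T<\infty$. Let $U_j$ be the output obtained from $w_0$ when the input is switched off for good at $t_j$. That input is a step input, so $U_j$ is bounded on $[0,T]$ and has a left limit at $T$. By linearity and \eqref{short}, for all large $j$ and all $k\ge j$,
\begin{equation}
|u_k-U_j(t_k)|\le C_0(T-t_j)\max_{j\le l\le k}|u_l| .\label{key}
\end{equation}
One choice of $j$ with $C_0(T-t_j)\le\frac12$ gives $|u_k|\le2\sup_{[0,T]}|U_j|$ for $k\ge j$. So $\bar u=\sup_k|u_k|$ is finite. Since $U_j(t_k)$ converges as $k\to\infty$, \eqref{key} now gives
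\[
\limsup_{k\to\infty}|u_{k+1}-u_k|\le2C_0(T-t_j)\,\bar u
\]
for every large $j$. Thus $u_{k+1}-u_k\to0$, contradicting \eqref{gap}.
\end{proof}

This is all that the convergence theorem requires. A uniform dwell time needs more information on the reflected trace $y(t)=Rw^+(L,t)$.

\begin{thm}\label{thm:dwell}
For every $c\ge0$ there is $\tau^\star>0$, depending only on $c$, the plant and the design parameters, with the following property. If $t_{k+1}<\infty$, and $y$ is absolutely continuous on $[t_k,t_{k+1}]$ with
\begin{equation}
\dot y^2\le c\,\big(V+|w^+(L,t)|^2+h\big),\label{H}
\end{equation}
then $t_{k+1}-t_k\ge\tau^\star$. In particular, if $R=0$, there is a dwell time independent of $w_0$ and $h_0$.
\end{thm}
\begin{proof}
We have $w^-(L,t)=d+J(L,t)$, so \eqref{Jt} gives $J_t(L,t)^2\le C(V+|w^+(L,t)|^2+d^2)$. With \eqref{between} and \eqref{H}, it follows that $b\dot U^2\le C_1(Z+h)$ on $I=[t_k,t_{k+1}]$ for a constant $C_1>0$.

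Assume that $\tau=t_{k+1}-t_k\le1$, and put $D=b\max_I(U-u_k)^2$. Lemma~\ref{lem:sign} gives $0<h\le\e^\omega\zeta D$ on $I$. Integrating \eqref{h},
\[
\int_I(Z+h)\le h(t_{k+1})+\int_I\big((1+\eta)h+bd^2\big)\le C_2D,
\]
where $C_2=1+(2+\eta)\zeta\e^\omega$. By the Cauchy--Schwarz inequality,
\[
D\le\tau\int_Ib\,\dot U^2\le\tau C_1C_2D .
\]
Since $D>0$, we may take $\tau^\star=\min\{1,1/(C_1C_2)\}$.
\end{proof}

\begin{remark}\label{rem:H}
In \cite{ZY}, the trace is differentiated by means of \eqref{pde}, and the resulting term in $w_x^+(L,t)$ is assumed to be bounded by a constant $c_4$. Since $h\ge h_0\e^{-\omega t}$, this implies \eqref{H} on each bounded time interval. The final Riccati inequality there adds $c_4$ to the coefficient of $V$, that is, it uses $c_4V$ as the bound. That implies \eqref{H} for all time. Theorem~\ref{thm:dwell} covers both readings, without the lower bounds on $\varsigma_i$ imposed in \cite[Theorem~2]{ZY}.
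\end{remark}

\subsection{Exponential convergence}
The coupling enters through the constant of \cite{ZY},
\[
\gamma=\frac{2\max_iA_i}{p_3\min_{i\le3}\lambda_i}\Big(\max_x|\Sigma^{++}|+\Big(1+\frac1{p_1}\Big)\max_x|\Sigma^{+-}|\Big),
\]
where $|\cdot|$ is the operator norm and we read the unspecified $A$ of \cite{ZY} as $\max_iA_i$.

\begin{thm}\label{thm:main}
Let $w_0$ have one-sided limits, let $h_0>0$, and let the positive design parameters satisfy
\begin{align}
\varsigma_i&\le A_i\e^{-\mu L/\lambda_i},\qquad i=1,2,3,\label{c1}\\
\varsigma_4&+\textstyle\sum_{i=1}^3A_iq_i^2\le B.\label{c2}
\end{align}
Put $\nu=\min\{\eta,\,\mu(1-\sigma)-\gamma\}$. The closed loop has a unique global solution, free of Zeno behavior, and
\begin{equation}
\|w(\cdot,t)\|^2\le\frac{\e^{-\nu t}}{p_1p_3}\big(p_2p_4\|w_0\|^2+h_0\big),\qquad t\ge0.\label{decay}
\end{equation}
In particular, $w$ converges to zero exponentially in $L^2$ if $\mu(1-\sigma)>\gamma$.
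\end{thm}
\begin{proof}
The solution is given by Theorem~\ref{thm:zeno}. By \eqref{bal}, \eqref{target} and $\beta(L,t)=d$,
\begin{align}
\dot V={}&-\mu V+bd^2-\sum_{i=1}^3A_i\e^{-\mu L/\lambda_i}w_i^2(L,t)\nonumber\\
&-\Big(B-\sum_{i=1}^3A_iq_i^2\Big)\beta^2(0,t)\nonumber\\
&+2\int_0^L\sum_{i=1}^3\frac{A_i}{\lambda_i}\e^{-\mu x/\lambda_i}w_i(\Sigma w)_i\,dx.\label{Vdot}
\end{align}
The last term is at most $\gamma V$, because $\|w^+\|^2\le V/p_3$ and $\|w^+\|\|w^-\|\le(1+1/p_1)V/p_3$. Add \eqref{h}. The terms $bd^2$ cancel, and the other boundary terms are nonpositive by \eqref{c1}--\eqref{c2}. Since $h>0$,
\[
\frac{d}{dt}(V+h)\le-\big(\mu(1-\sigma)-\gamma\big)V-\eta h\le-\nu(V+h).
\]
Integration and the norm equivalences give \eqref{decay}.
\end{proof}

Conditions \eqref{c1}--\eqref{c2} are those of \cite[Theorem~3]{ZY}. The proof there also chooses $\eta\ge\mu(1-\sigma)-\gamma$, in which case $\nu$ is the rate it obtains. The restrictions $\eta<1$ and $\varsigma_i<1$ are not needed.

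\begin{remark}[$L^2$ data]\label{rem:L2}
Apply \eqref{bal} to $\phi_iw_i^2$, with positive weights $\phi_i$ that are small at $x_i$. This shows that, for a fixed step input, the solution in $C([0,T];L^2)$ and its boundary traces in $L^2(0,T)$ depend continuously on $w_0\in L^2$. Solutions therefore extend to $L^2$ data, and the integrated forms of \eqref{Jt} at $x=L$ and of \eqref{Vdot} pass to the limit. If $R=0$, then $U$ is continuous, and the proofs of Lemma~\ref{lem:sign} and Theorems~\ref{thm:dwell} and~\ref{thm:main} apply to all $w_0\in L^2$, with Theorem~\ref{thm:dwell} excluding Zeno behavior. For $R\ne0$ the same holds for every $L^2$ solution whose trace satisfies the assumptions of \cite{ZY}, by Remark~\ref{rem:H}.
\end{remark}

\subsection{Arbitrary in-domain coupling}
The condition $\mu(1-\sigma)>\gamma$ can fail when the coupling is strong. It can be traded for smallness of four design parameters, by using a steep exponential weight as in \cite{DVK}. The trigger itself is unchanged.

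\begin{cor}\label{cor}
Fix any plant and positive $A_i,B,\mu,\eta,\zeta,\varsigma_4$ satisfying \eqref{c2}. If $\sigma,\varsigma_1,\varsigma_2,\varsigma_3>0$ are small enough, then for every $w_0$ with one-sided limits and every $h_0>0$,
\[
\|w(\cdot,t)\|^2\le C\e^{-\min\{\eta,\mu/2\}t}\big(\|w_0\|^2+h_0\big).
\]
\end{cor}
\begin{proof}
For $a\ge0$ let $E=\int_0^L\e^{-ax}|w^+|^2dx$, and put $\underline\lambda=\min_{i\le3}\lambda_i$. Gronwall's inequality gives $|w^-(x)|\le|\beta(x)|+C\int_0^x|\vartheta|\,d\xi$. As the weight is nonincreasing, $\int_0^L\e^{-ax}|w|^2dx\le C(E+\|\beta\|^2)$ with $C$ independent of $a$. By \eqref{bal}, for $a$ large,
\begin{align*}
\dot E\le{}&-\mu E+C\|\beta\|^2+\textstyle\sum_{i=1}^3\lambda_iq_i^2\,\beta^2(0,t)\\
&-\underline\lambda\e^{-aL}|w^+(L,t)|^2 .
\end{align*}
Let $V_\beta$ be the $\beta$ part of $V$, so that $\dot V_\beta=-\mu V_\beta+bd^2-B\beta^2(0,t)$. Choose $\varepsilon>0$ with $\varepsilon\lambda_i\le A_i$ and $\varepsilon C\|\beta\|^2\le\mu V_\beta/4$. The functional $W=\varepsilon E+V_\beta$ is equivalent to $V$. Take $\varsigma_i\le\varepsilon\underline\lambda\e^{-aL}$ for $i\le3$, and $\sigma$ so small that $\sigma V\le W/4$. Then \eqref{h} and \eqref{c2} give $\dot W+\dot h\le-\mu W/2-\eta h$.
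\end{proof}

\section{Examples}\label{sec5}
One explicit solution shows why Theorems~\ref{thm:dwell} and~\ref{thm:main} carry their conditions. For $a\ge0$, take
\[
\Sigma^{++}=a\Lambda^+,\quad\Sigma^{+-}=0,\quad\Sigma^{-+}=0,\quad\e^{aL}RQ=1 .
\]
Then $G=0$ and $U=-Rw^+(L,\cdot)$. Define
\[
\bar w^-=t-\frac{L-x}{\Lambda^-},\qquad
\bar w_i=q_i\e^{ax}\Big(t-\frac L{\Lambda^-}-\frac x{\lambda_i}\Big),\quad i\le3,
\]
and let $w_0=\bar w(\cdot,0)$. Substitution shows that $\bar w$ is the solution under the constant input $u=U(0)$, and that $d(t)=t$ along it.

The case $a=0$ includes the traffic model without relaxation terms. In that model $\Sigma=0$, and the perturbation of the total flow is a fixed combination $\sum_j\kappa_jw_j$. The inlet condition gives $\sum_{i\le3}\kappa_iq_i=-\kappa_4$ and the outlet condition gives $r_i=-\kappa_i/\kappa_4$, so $RQ=1$.

\begin{prop}\label{prop:ex}
For this plant and these initial data:
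\begin{enumerate}
\item Fix $L$, $\Lambda$, $Q$, $A_i$, $B$ and $\mu$. If $\sigma\e^{aL}$ is large enough, no event follows $t_0$, and $\|w(\cdot,t)\|\to\infty$.
\item If $a=0$, $\sigma<1$ and \eqref{c1}--\eqref{c2} hold, there are infinitely many events and $\inf_k(t_{k+1}-t_k)=0$.
\end{enumerate}
\end{prop}
\begin{proof}
1) Choose $i$ with $q_i\ne0$. The integral of $(t-L/\Lambda^--x/\lambda_i)^2$ over $L/2<x<L$ is a strictly positive quadratic polynomial in $t$. Hence $V\ge\e^{aL}t^2/C$ along $\bar w$, with $C$ independent of $a$ and $\sigma$. If $\sigma\e^{aL}$ is large, then $bd^2\le\mu\sigma V$. It follows that $\dot h\ge-\eta h$, so $h>0$ and \eqref{trig} never holds. Thus $w=\bar w$.

2) Otherwise there are $O(t)$ events in $[0,t]$ as $t\to\infty$. Put $v(t)=w^-(L,t)-t$ for $t\ge0$ and $v(t)=0$ for $t<0$. With $T_i=L/\Lambda^-+L/\lambda_i$, transport of $w-\bar w$ gives
\[
v(t)=\sum_{i=1}^3r_iq_i\,v(t-T_i)+u(t)-U(0),\qquad t\ge0 .
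\]
So $v$ is piecewise constant and jumps only at times $t_k+n_1T_1+n_2T_2+n_3T_3$ with integers $n_i\ge0$. There are $O(t^4)$ such times in $[0,t]$. Now $w^-(x,t)=s+v(s)$ with $s=t-(L-x)/\Lambda^-$. For large $t$, the function $w^-(\cdot,t)$ is therefore affine with slope $1/\Lambda^-$ on an interval of length $\ell\ge t^{-4}/C$, and
\[
\|w(\cdot,t)\|^2\ge\frac{\ell^3}{12(\Lambda^-)^2}\ge\frac{t^{-12}}{C}.
\]
This contradicts Theorem~\ref{thm:main}, since $\gamma=0$ and $\nu>0$.
\end{proof}

Conditions \eqref{c1}--\eqref{c2} involve neither $\sigma$ nor $a$. By part~1, they do not imply convergence by themselves, even along smooth solutions and however small $\sigma$ is.

In part~2, the parameter conditions of \cite[Theorem~2]{ZY} hold once $\zeta$ is small, and the data are smooth and compatible. Yet there is no dwell time, not even one depending on the solution. The regularity assumed in that proof thus cannot be deduced from the data, while Theorems~\ref{thm:zeno} and~\ref{thm:main} still apply. Related obstructions were found for piecewise polynomial controls in \cite{RT} and for dwell times independent of the data in \cite[Theorem~1.7]{BB}.

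\section{Conclusion and Future Work}\label{sec6}
The convergence theorem of Zhang and Yu for the linearized model, with its decay rate required to be positive, follows from a short-time response bound, the positivity of the threshold and one Lyapunov identity. For data with one-sided limits, the assumptions on boundary traces and the lower bounds on the design parameters are unnecessary.

A uniform dwell time is a stronger property. It holds without outlet reflection or under \eqref{H}, and it can fail in the traffic model without relaxation. We have not determined whether a solution-dependent dwell time exists for given finite relaxation times. The observer-based controller formulated in \cite{ZY} also remains to be analyzed.

\end{document}
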